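# Learning Three-Layer Networks by Noisy SGD: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen-Zhu, Li and Liang proved that an overparameterized three-layer ReLU network, trained by a variant of SGD, learns three-layer networks with smooth activations from a number of samples almost independent of its width. How much of their long argument does this theorem need?

We give a short, self-contained proof for the same algorithm. The target is represented by one power series computation, the landscape is described by one inequality, and the convergence of noisy SGD is proved directly. The conclusion is slightly stronger: the risk bound $(1+\gamma)\mathsf{OPT}+\varepsilon_0$ becomes $\mathsf{OPT}+\varepsilon_0$, and the sample size can be made fully independent of the width.

## 1 Introduction

The main theorem of Allen-Zhu, Li and Liang [2, Theorem 2] is a distribution-free learning guarantee for a ReLU network whose two hidden layers are trained together. To our knowledge, their proof is the only one available, and it takes dozens of pages. A large part of it builds the target layer by layer inside the random initialization. So we ask,

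*how much of the network does the target need?*

Another large part compares the network with a bilinear model and follows the progress of weight decay across rounds. So we also ask,

*can the success of training be read off a single inequality?*

### 1.1 How Much of the Network Does the Target Need?

The gates of the first layer suffice. A smooth three-layer target is a power series in the input, and a submultiplicative norm controls its coefficients. This makes it an exact average of first-layer gates. About the second layer, we only need that half of its gates are open.

**Our Result.** We prove [2, Theorem 2], with the improvements above, without using any lemma of that paper. The outside tools are classical probability inequalities and the vector contraction inequality for Rademacher averages.

**Our Contributions.**

- The existence proof needs no Hermite expansions, interval partitions, Wasserstein central limit theorems, or decomposition of second-layer neurons.
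- One coupling argument serves both optimization and generalization.
- Weight decay only has to make the initial output small. We do not track progress across rounds.
- We prove the last-iterate guarantee for noisy SGD that the theorem needs, under local smoothness and moment bounds.

**Other Related Works.** The bilinear pseudo network, the randomly signed descent direction, the counting of sign changes, and the use of Gaussian smoothing to control ReLU kinks all come from [2]. Bounding kernel norms by power series follows [3, 7]. Agarwala et al. [1] gave product and chain rules for such bounds in two-layer networks, and our Lemma 5.1 is a version of their idea. Bai and Lee [4] combined the radial derivative with a randomly signed Hessian direction for two-layer networks with smooth activations; Lemma 5.5 follows their pattern. Our analysis of SGD adapts the saddle-point analysis of [8], the "improve or localize" principle of [9], and the use of noise variance along negative curvature in [6].

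### 1.2 Why Does Training Succeed?

The network is close to its initial value plus a bilinear function of the weight increments. Scaling the increments therefore measures how the loss gradient correlates with the current prediction. The curvature along a randomly signed good solution measures how it correlates with the target. By convexity of the loss, the difference of the two bounds the excess risk.

### 1.3 Roadmap

Section 2 fixes notation, Section 3 states the theorem, and Section 4 discusses it. Section 5 states the main lemmas. Appendix A contains the general tools, including the analysis of SGD, and Appendix B contains all remaining proofs.

## 2 Notations

Let $\sigma(z)=\max\{z,0\}$, applied coordinatewise. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a pair $\theta=(W,V)$, let $w_j$ be the $j$-th *row* of $W$ and $v_j$ the $j$-th *column* of $V$. Put $\|W\|_{2,4}^4=\sum_j\|w_j\|^4$ and $\|\theta\|^2=\|W\|_F^2+\|V\|_F^2$. The *gate matrix* of a vector $z$ is $\operatorname{diag}(\mathbb I[z_j\ge0])$. "W.h.p." means with probability $1-e^{-\Omega(\log^2m)}$, where $m$ is the width.

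**Function complexity.** For $\phi(z)=\sum_ic_iz^i$, define
$$\mathfrak C(\phi,R)=\sum_{i\ge0}(i+1)|c_i|R^i .$$
The two measures in [2] satisfy $\mathfrak C_{\mathfrak s}(\phi,R)=C^*\sum_i(i+1)^{1.75}|c_i|R^i$ and $\mathfrak C_\varepsilon(\phi,R)\ge\sum_i|c_i|(C^*R)^i$, where $C^*$ is a large constant. Hence $\mathfrak C\le\min\{\mathfrak C_{\mathfrak s},\mathfrak C_\varepsilon\}$. For a family of activations we take the maximum, and we round complexities below $1$ up to $1$.

## 3 Result for Three-Layer Networks

The data $(x,y)\sim\mathcal D$ satisfy $x\in\mathbb R^d$, $\|x\|=1$ and $x_d=\frac12$. The loss $L(\cdot,y):\mathbb R^k\to[0,\infty)$ is convex and $1$-Lipschitz, has a $1$-Lipschitz gradient, and satisfies $L(0,y)\le1$. Let $\mathcal Z$ be the empirical distribution of $N$ independent samples.

**Concept class and target function.** The target $F^*=(f_1^*,\dots,f_k^*)$ is
$$f_r^*(x)=\sum_{i\in[p_1]}a^*_{r,i}\,\Phi_i\Big(\sum_{j\in[p_2]}v^*_{1,i,j}\phi_{1,j}(\langle w^*_{1,j},x\rangle)\Big)\Big(\sum_{j\in[p_2]}v^*_{2,i,j}\phi_{2,j}(\langle w^*_{2,j},x\rangle)\Big),\tag{3.1}$$
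where $w^*_{1,j},w^*_{2,j},v^*_{1,i},v^*_{2,i}$ are unit vectors and $|a^*_{r,i}|\le1$. Its risks under $\mathcal D$ and $\mathcal Z$ are $\mathsf{OPT}$ and $\mathsf{OPT}_{\mathcal Z}$. Put
$$B=p_1\sqrt{p_2}\;\mathfrak C\big(\Phi,\sqrt{p_2}\,\mathfrak C(\phi,1)\big)\,\mathfrak C(\phi,1).$$

**Learner network.** The initial weights $W^{(0)}\in\mathbb R^{m\times d}$, $V^{(0)}\in\mathbb R^{m\times m}$ and $b_1,b_2\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. The output matrix $A\in\mathbb R^{k\times m}$ has independent $\mathcal N(0,1)$ entries. Only the increments $\theta=(W,V)$ are trained. The network is
$$F(x;\theta,\omega)=A\,\sigma\Big((V^{(0)}+V^\rho+V\Sigma)\,\sigma\big((W^{(0)}+W^\rho+\Sigma W)x+b_1\big)+b_2\Big).$$
Here $\omega=(W^\rho,V^\rho,\Sigma)$ is random. The matrices $W^\rho$ and $V^\rho$ have independent $\mathcal N(0,\sigma_w^2)$ and $\mathcal N(0,\sigma_v^2)$ entries, and $\Sigma$ is diagonal with independent uniform signs.

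### 3.1 Learning Process

For $\lambda\in(0,1]$, the objective is $\mathcal L_\lambda=\ell_\lambda+R_\lambda$, where
$$\ell_\lambda(\theta)=\mathbb E_{\mathcal Z,\omega}L(\lambda F(x;\theta,\omega),y),\qquad R_\lambda(\theta)=\underbrace{\lambda\lambda_v\|V\|_F^2}_{R^v_\lambda(\theta)}+\underbrace{\lambda^2\lambda_w\|W\|_{2,4}^4}_{R^w_\lambda(\theta)}.$$
We use the parameters of [2, Table 1], which depend on a scale $C_0$:
$$\sigma_w=m^{-0.99},\qquad\sigma_v=m^{-0.51},\qquad\lambda_v=2\varepsilon_0m^{0.01},\qquad\lambda_w=2\varepsilon_0m^{2.98}/C_0^4 .$$
(We read $\lambda_v$ in that table as $2/(\tau_v')^2$, in agreement with its caption and with equation (C.45) there.)

A step of *noisy SGD* is $\theta\leftarrow\theta-\eta(\widehat\nabla+\xi)$. Here $\widehat\nabla$ is the stochastic gradient of $\mathcal L_\lambda$ at a fresh draw of $(x,y)\sim\mathcal Z$ and $\omega$, and $\xi$ is an independent perturbation. The size of $\xi$ is not fixed in [2], so we allow any law with
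$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^{100}\le P^{100},\qquad\mathbb E\xi\xi^\top\succeq\Pi/P,\tag{3.2}$$
where $\Pi$ projects onto the coordinates of $V$ and of the last column of $W$. Standard Gaussian noise and uniform noise on the sphere have $P=\mathsf{poly}(m,d)$. Gaussian noise with variance $1$ on these coordinates and $1/d$ on the others has $P=O(m)$ for every $d$.

> **Algorithm 1** (Algorithm 2 of [2]).
>
> 1. Set $\theta_0=0$, $\lambda_t=(1-\eta)^t$ and $T=\lceil2\eta^{-1}\log(k\log m/\varepsilon_0)\rceil$.
> 2. For $t=1,\dots,T$, obtain $\theta_t$ from $\theta_{t-1}$ by $T_w$ steps of noisy SGD on $\mathcal L_{\lambda_{t-1}}$.
> 3. Draw one $\widehat\Sigma$ and $\widetilde\Theta(1/\varepsilon_0^2)$ pairs $(W^{\rho,j},V^{\rho,j})$, and put $\omega_j=(W^{\rho,j},V^{\rho,j},\widehat\Sigma)$.
> 4. Output the network $F^{\rm out}=\lambda_TF(\cdot\,;\theta_T,\omega_j)$ of smallest empirical risk.

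### 3.2 Main Theorem

**Theorem 1** (three-layer). *There is an absolute constant $C$ with the following property. For every $\varepsilon_0\in(0,1/100]$ and $C_0\ge C\sqrt kB$, there is $M=\mathsf{poly}(C_0,1/\varepsilon_0)$ such that, whenever*
$$m\ge M\qquad\text{and}\qquad N\ge CkC_0^2/\varepsilon_0^2,$$
*one can choose $\eta=1/\mathsf{poly}(m,P)$ and $T,T_w=\mathsf{poly}(m,P)$ so that, with probability at least $99/100$,*
$$\mathbb E_{(x,y)\sim\mathcal D}L(F^{\rm out}(x),y)\le\mathsf{OPT}+\varepsilon_0 .$$

### 3.3 Comparison to the Original Statement

To obtain [2, Theorem 2], take the value used there,
$$C_0=\mathfrak C_\varepsilon\big(\Phi,\sqrt{p_2}\,\mathfrak C_\varepsilon(\phi,1)\big)\,\mathfrak C_\varepsilon(\phi,1)\cdot\widetilde O(p_1\sqrt{p_2}\,k).$$
It is admissible because $\mathfrak C\le\mathfrak C_\varepsilon$. The original sample condition is $N\ge\widetilde\Omega((kC_0/\varepsilon_0)^2)$, which implies ours. The width $\mathsf{poly}(C_0,1/\varepsilon_0)$ is required there as well (see the proof of Corollary 6.6 in [2]).

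The smallest admissible $C_0$ gives $N=O(k^2B^2/\varepsilon_0^2)$ and $M=\mathsf{poly}(k,B,1/\varepsilon_0)$. Neither involves $\mathfrak C_\varepsilon$, and $N$ does not involve $m$.

*Remark.* The pseudocode in [2] has $T=\Theta(\eta^{-1}\log(\log m/\varepsilon_0))$, and the analysis there treats the initial loss as $\widetilde O(1)$. The initial output has norm of order $\sqrt k$, so we keep $k$ inside the logarithm. The two choices agree when $k\le\mathsf{poly}(\log m/\varepsilon_0)$, and the theorem asks only for some polynomial $T$.

## 4 Conclusion and Discussion

The three-layer guarantee rests on three facts: the target is an average of first-layer gates, random signs make the network nearly bilinear, and a convex loss of this bilinear model has a benign landscape. The interaction between the layers matters for the optimization, while the representation is already available to a kernel, as [1] suggests. We do not treat the two-layer theorem of [2] or its variant without $\Sigma$ (Theorems 1 and 3 there).

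## 5 Main Lemmas for Three-Layer Networks

Write $X\lesssim Y$ if $X\le\mathsf{poly}(C_0,1/\varepsilon_0,\log m)\,Y$ for a universal polynomial. Write $o(1)$ for a quantity of norm $\lesssim m^{-c}$ with an absolute $c>0$. Put
$$\delta=\varepsilon_0/12,\qquad\kappa=\sqrt k\log m,\qquad K=\sqrt kB+\kappa+3 .$$
We take $M$ so large that every $o(1)$ below is at most $\delta/1000$. The choice of $T$ gives $\lambda_{T-1}\kappa\le\delta$ and $1/\lambda_T\lesssim1$. Throughout, $\lambda\in[\lambda_T,1]$.

The set $\mathcal B=\{\theta:R_{\lambda_T}(\theta)\le K\}$ contains every sublevel set $\{\mathcal L_\lambda\le K\}$. On $\mathcal B$,
$$\|V\|_F\lesssim m^{-0.005},\qquad\|W\|_{2,4}\lesssim m^{-0.745},\qquad\|W\|_F\le m^{1/4}\|W\|_{2,4}\lesssim m^{-0.495}.\tag{5.1}$$
In particular, $\mathcal B$ lies in the unit ball.

### 5.1 Existence

Let $D_1^0$ and $D_2^0$ be the gate matrices of $z^0=W^{(0)}x+b_1$ and $u^0=V^{(0)}\sigma(z^0)+b_2$. The *pseudo network* is
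$$G(x;\theta)=AD_2^0VD_1^0Wx .$$

**Lemma 5.1** (representation). *Let $(w,b)$ be standard Gaussian in $\mathbb R^{d+1}$. There is $H:\mathbb R^{d+1}\to\mathbb R^k$ with $\mathbb E\|H\|^2=O(kB^2)$ such that, for every unit $x$,*
$$F^*(x)=\mathbb E\big[H(w,b)\,\mathbb I[\langle w,x\rangle+b\ge0]\big].$$
*Moreover, $\|F^*(x)\|\le\sqrt kB$.*

Let $\mathbf H\in\mathbb R^{k\times m}$ have columns $H(\sqrt m\,w_j^{(0)},\sqrt m\,b_{1,j})$. Define $\theta^*=(W^*,V^*)$ by
$$\alpha=\frac{C_0\,m^{-0.995}}{10\sqrt\lambda},\qquad W^*=2\alpha\,\mathbf 1e_d^\top,\qquad V^*=\frac{2A^\top\mathbf H}{\lambda\alpha m^2}.$$
Since $x_d=\frac12$, we have $W^*x=\alpha\mathbf 1$.

**Lemma 5.2** (existence). *With probability at least $0.998$, we have $\|\mathbf H\|_F\lesssim\sqrt m$ and, for every $\lambda$,*
$$R_\lambda(\theta^*)\le\delta/9,\qquad\mathbb E_{\mathcal Z}\|\lambda G(x;\theta^*)-F^*(x)\|=o(1).$$
*In particular, $\theta^*\in\mathcal B$.*

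In Lemmas 5.3–5.6, the initialization and $\mathcal Z$ are fixed. They are assumed to satisfy Lemma 5.2 and condition (B.1) below, which holds with probability $1-o(1)$.

### 5.2 Coupling Between Real and Pseudo Networks

Let $\dot F=\frac{d}{ds}F(x;s\theta,\omega)|_{s=1}$ be the radial derivative.

**Lemma 5.3** (coupling). *For every $\theta\in\mathcal B$ and $\mu\in\{\mathcal Z,\mathcal D\}$,*
$$\mathbb E_{\mu,\omega}\big(\|F-G\|-\kappa\big)_+=o(1),\qquad\mathbb E_{\mu,\omega}\|\dot F-2G\|=o(1).$$

### 5.3 Optimization

Let $S$ be a fresh diagonal matrix of uniform signs, and put $U=(SW^*,V^*S)$. This direction lies in the range of $\Pi$ and has $\|U\|\le1$. Write $g=\nabla L(\lambda F(x;\theta,\omega),y)$, so $\|g\|\le1$.

**Lemma 5.4** (curvature). *For every $\theta\in\mathcal B$,*
$$\tfrac12\mathbb E_S\nabla^2\ell_\lambda(\theta)[U,U]\le\mathbb E_{\mathcal Z,\omega}\langle g,F^*(x)\rangle+o(1).$$

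**Lemma 5.5** (landscape). *For every $\theta\in\mathcal B$,*
$$\mathcal L_\lambda(\theta)\le\mathsf{OPT}_{\mathcal Z}+\lambda\kappa+2\delta+\tfrac12\langle\nabla\mathcal L_\lambda(\theta),\theta\rangle-\tfrac12\mathbb E_S\nabla^2\mathcal L_\lambda(\theta)[U,U].$$

Once $\lambda\kappa$ is small, every approximate second-order critical point in $\mathcal B$ is thus nearly as good as the target.

**Lemma 5.6** (convergence). *For suitable $\eta=1/\mathsf{poly}(m,P)$ and $T_w\le\eta^{-2}$, with probability at least $0.999$,*
$$\mathcal L_{\lambda_T}(\theta_T)\le\mathsf{OPT}_{\mathcal Z}+5\delta\qquad\text{and}\qquad\theta_T\in\mathcal B.$$

### 5.4 Generalization

**Lemma 5.7** (generalization). *Let $\lambda=\lambda_T$. With probability at least $0.998$ over the initialization and $\mathcal Z$, every $\theta$ satisfies*
$$\mathbb E_{\mathcal D}L(\lambda G,y)-\mathsf{OPT}\le\mathbb E_{\mathcal Z}L(\lambda G,y)-\mathsf{OPT}_{\mathcal Z}+R_\lambda(\theta)+2\delta .$$

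# Appendix: Complete Proofs

## A Technical Preliminaries

### A.1 Probability

Besides standard Gaussian and Chernoff bounds, we use four inequalities.

- **Hoeffding.** For a fixed vector $c$ and uniform signs $s$, w.h.p. $|\langle c,s\rangle|\le\|c\|\log m$.
- **Paley–Zygmund.** If $Z\ge0$, then $\Pr[Z\ge\frac12\mathbb EZ]\ge(\mathbb EZ)^2/(4\mathbb EZ^2)$.
- **Burkholder** ([5], with Doob's inequality). For $q\ge2$, martingale differences $d_i$ in a Euclidean space satisfy
$$\Big(\mathbb E\max_t\Big\|\sum_{i\le t}d_i\Big\|^q\Big)^{2/q}\le C_q\sum_i\big(\mathbb E\|d_i\|^q\big)^{2/q},$$
where $C_q$ depends only on $q$.
- **Vector contraction** [10]. If $h_n:\mathbb R^k\to\mathbb R$ are $1$-Lipschitz and $s_n,s_{n,r}$ are independent uniform signs, then for any class of functions $f$ with values in $\mathbb R^k$,
$$\mathbb E\sup_f\sum_ns_nh_n(f(x_n))\le\sqrt2\,\mathbb E\sup_f\sum_{n,r}s_{n,r}f_r(x_n).$$

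### A.2 Optimization

**Lemma A.1** (noisy SGD). *Let $f\ge0$ be $C^3$, let $P\ge2$ and $1\le a+1\le K\le P$, and let $\Pi$ be an orthogonal projection. Consider $\theta_{t+1}=\theta_t-\eta(\nabla f(\theta_t)+\zeta_t)$ with $f(\theta_0)\le K-1$. Assume:*

*(a) The set $\{f\le K\}$ lies in the unit ball. The first three derivatives of $f$ have norm at most $P$ on the ball of radius $2$.*

*(b) Whenever $\|\theta_t\|\le2$, the noise $\zeta_t$ satisfies (3.2) conditionally on the past.*

*(c) Wherever $a\le f\le K$, either $\|\nabla f\|\ge1/P$, or $\nabla^2f[e,e]\le-1/P$ for a unit vector $e$ in the range of $\Pi$.*

*If $\eta\le P^{-C'}$ for a large absolute constant $C'$, there is $T_w\le\eta^{-2}$, depending only on $\eta$ and $P$, such that $f(\theta_{T_w})\le a+1/P$ with probability at least $1-\eta^2$.*

*Proof.* Let $O_P$ hide polynomials in $P$ and $\log(1/\eta)$. Such factors are at most $\eta^{-0.001}$. If an iterate leaves the ball of radius $2$, replace the later noise by independent copies of $\zeta_0$. This will not happen on the success event.

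Split time into *windows* of $\tau=\lceil4P\eta^{-1}\log(1/\eta)\rceil$ steps. Consider one window, and restart the index at $0$. Call the window *quiet* if $\|\eta\sum_{i<t}\zeta_i\|\le\eta^{0.45}$ for all $t\le\tau$. By Burkholder's inequality with $q=100$, this fails with probability $O_P(\eta^{50-45})\le\eta^4$. In Steps 1 and 2, assume the window starts with $f(\theta_0)\le K-\frac12$.

**Step 1: A quiet window barely increases $f$.** Put
$$g_t=\nabla f(\theta_t),\qquad y_t=\theta_t+\eta\sum_{i<t}\zeta_i,\qquad E=\eta\sum_{t<\tau}\|g_t\|^2.$$
Then $y_{t+1}=y_t-\eta g_t$ and $\|\nabla f(y_t)-g_t\|\le P\eta^{0.45}$. Smoothness gives
$$f(y_{t+1})\le f(y_t)-\tfrac\eta4\|g_t\|^2+P^2\eta^{1.9}.$$
By induction $f(y_t)\le K$, so all points used lie in the ball of radius $2$.

Let $\varrho=\sqrt E+\eta^{0.45}$. By Cauchy–Schwarz, all $y_t$ and $\theta_t$ are within $O_P(\varrho)$ of $\theta_0$. Some $g_t$ has norm at most $\sqrt E$, so $\|\nabla f\|=O_P(\varrho)$ at all these points. Hence $f(\theta_\tau)\le f(y_\tau)+O_P(\varrho\eta^{0.45})$, and
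$$f(\theta_\tau)\le f(\theta_0)-E/5+\eta^{0.89}.\tag{A.1}$$

**Step 2: If $f(\theta_0)\ge a$, then $f$ drops by $\eta^{0.81}$ with probability at least $\eta^{0.01}$.** Call the window *stuck* if it is quiet and $E<\eta^{0.8}$. By (A.1), it suffices to show that the window is not stuck with probability $1/O_P(1)$.

In a stuck window, $\|\theta_t-\theta_0\|$ and $\|g_0\|$ are $O_P(\eta^{0.4})$. This is impossible if $\|g_0\|\ge1/P$. Otherwise take $e$ from (c), and let $Q$ project onto the eigenspaces of $\nabla^2f(\theta_0)$ with eigenvalue at most $-1/(2P)$. Then $-1/P\ge-P\|Qe\|^2-1/(2P)$, so
$$\mathbb E\|Q\zeta_t\|^2\ge\|Qe\|^2/P\ge1/(2P^3).$$
On the range of $Q$, the matrix $\mathbf M=I-\eta\nabla^2f(\theta_0)$ has eigenvalues in $[1+\eta/(2P),1+\eta P]$. In particular, $\|Q\mathbf M^{-\tau}\|_2\le\eta$. In a stuck window, Taylor's formula gives
$$\theta_{t+1}-\theta_0=\mathbf M(\theta_t-\theta_0)-\eta(g_0+\zeta_t)+O_P(\eta^{1.8}).$$
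Multiply by $Q\mathbf M^{-t-1}$ and sum over $t$. We find that
$$X:=\eta\sum_{t<\tau}Q\mathbf M^{-t-1}(g_0+\zeta_t)$$
has norm $O_P(\eta^{0.8})$ whenever the window is stuck.

On the other hand, $X$ is a constant plus a martingale. Its first $\lfloor1/(\eta P)\rfloor$ terms give $\mathbb E\|X-\mathbb EX\|^2=\Omega(\eta/P^4)$, and Burkholder's inequality gives $\mathbb E\|X-\mathbb EX\|^4=O_P(\eta^2)$. Thus $\mathbb E\|X\|^4\le O_P(1)(\mathbb E\|X\|^2)^2$. By Paley–Zygmund, $\|X\|=\Omega(\sqrt\eta/P^2)$ with probability $1/O_P(1)$. In that case the window is not stuck.

**Step 3: The last iterate.** Run $\lceil P\eta^{-0.82}\rceil$ blocks of $\lceil\eta^{-0.05}\rceil$ windows each, which is at most $\eta^{-2}$ steps. By Step 2 and a union bound, the following holds with probability at least $1-\eta^2$. Every window is quiet, and every block has a window that either starts with $f\notin[a,K-\frac12]$ or lowers $f$ by $\eta^{0.81}$.

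By (A.1), the increases within a block total at most $2\eta^{0.84}$. Inductively, every window starts with $f\le K-\frac12$, and a block that starts at value $v$ ends at value at most $\max\{v-\eta^{0.82},\,a+2\eta^{0.84}\}$. The last block therefore ends at value at most $a+1/P$. ∎

## B Proofs for Three-Layer Networks

### B.1 Existential Results

*Proof of Lemma 5.1.* Give a tensor series $q(x)=\sum_n\langle Q_n,x^{\otimes n}\rangle$ the norm $\|q\|_*=\sum_n(n+1)\|Q_n\|_F$. This norm bounds $|q(x)|$ for unit $x$. It is submultiplicative because $n+n'+1\le(n+1)(n'+1)$.

Each inner sum in (3.1) has norm at most $R=\sqrt{p_2}\,\mathfrak C(\phi,1)$. Applying $\Phi_i$ to it gives norm at most $\mathfrak C(\Phi,R)$. Hence $\|f_r^*\|_*\le B$.

Let $\chi_x(w,b)=\mathbb I[\langle w,x\rangle+b\ge0]$. The Gaussian orthant formula gives $\mathbb E\chi_x\chi_{x'}=\psi(\langle x,x'\rangle)$, where
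$$\psi(t)=\frac14+\frac1{2\pi}\arcsin\frac{1+t}2,\qquad\psi'(t)=\frac{(1-t)^{-1/2}(1+t/3)^{-1/2}}{2\sqrt3\,\pi}.$$
Put $\beta_n=\binom{2n}n4^{-n}\ge1/(2n+1)$. The coefficient of $t^n$ in the last numerator is $\sum_{i\le n}(-1/3)^i\beta_i\beta_{n-i}$. These terms alternate in sign, and each has at most $2/3$ the size of the previous one. So the sum is at least $\beta_n/3$.

Since also $\psi(0)=1/3$, we get $\psi(t)=\sum_n\psi_nt^n$ with $\psi_n=\Omega((n+1)^{-2})$. By positivity of the coefficients and continuity, the expansion holds on all of $[-1,1]$.

The vectors $\widetilde\chi_x=(\sqrt{\psi_n}\,x^{\otimes n})_n$ thus have the same inner products as the functions $\chi_x$. So $\widetilde\chi_x\mapsto\chi_x$ extends to a linear isometry between their closed spans. If $Q_n$ are the tensors of $f_r^*$, then $f_r^*(x)$ is the inner product of $\widetilde\chi_x$ with $(Q_n/\sqrt{\psi_n})_n$, a vector of norm $O(B)$. Project this vector onto the closed span and apply the isometry. The result is the $r$-th coordinate of $H$. ∎

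*Proof of Lemma 5.2.* The matrices $A$ and $\mathbf H$ are independent, so
$$\mathbb E\|A^\top\mathbf H\|_F^2=m\,\mathbb E\|\mathbf H\|_F^2=O(m^2kB^2).$$
By Markov's inequality, with probability $0.999$ we have $\|\mathbf H\|_F^2=O(mkB^2)$ and $\|A^\top\mathbf H\|_F^2=O(m^2kB^2)$. Substituting the parameters gives
$$R_\lambda^w(\theta^*)=0.0032\,\varepsilon_0,\qquad R^v_\lambda(\theta^*)=O(\varepsilon_0kB^2/C_0^2).$$
Their sum is at most $\delta/9$ when $C$ is large. Next,
$$\lambda G(x;\theta^*)=\Big(\frac2mAD_2^0A^\top\Big)\Big(\frac1m\mathbf HD_1^0\mathbf 1\Big).$$
Fix $x$. The diagonal entries of $D_2^0$ are independent fair bits, independent of $A$. So the first factor is an average of $m$ independent terms with mean $I_k$, and has mean squared error $O(k^2/m)$. By Lemma 5.1, the second factor is an average of $m$ independent terms with mean $F^*(x)$, and has mean squared error $O(kB^2/m)$.

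By Cauchy–Schwarz, $\mathbb E\|\lambda G(x;\theta^*)-F^*(x)\|\lesssim m^{-1/2}$. Average over $\mathcal Z$ and apply Markov's inequality. None of these events depends on $\lambda$. ∎

### B.2 Coupling

Put $\bar V=V^{(0)}+V^\rho$. The layers at increment $0$ and at increment $\theta$ are
$$\begin{aligned}
\bar z&=z^0+W^\rho x,&\bar h&=\sigma(\bar z),&\bar u&=\bar V\bar h+b_2,\\
z&=\bar z+\Sigma Wx,&h&=\sigma(z),&u&=(\bar V+V\Sigma)h+b_2 .
\end{aligned}$$
Let $\bar D_2,D_1,D_2$ be the gate matrices of $\bar u,z,u$.

**Regular draws.** For each fixed $x$, the following hold w.h.p. over the initialization and $W^\rho,V^\rho$. None of them involves $\theta$.

- **(R1)** $\|\bar V\|_2=O(1)$, $0.9\le\|\bar h\|\le2$, and $\|A\sigma(\bar u)\|\le\kappa$.
- **(R2)** The entries of $A$ and $A\bar D_2\bar V$ have size $\lesssim1$. Those of $\bar V$ and $\bar h$ have size $\lesssim m^{-1/2}$.
- **(R3)** $\|\bar z-z^0\|_\infty\lesssim m^{-0.99}$ and $\|\bar u-u^0\|_\infty\lesssim m^{-0.51}$.
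- **(R4)** For every $s\ge1/m$, each of $z^0$ and $\bar u$ has $\lesssim sm^{3/2}$ entries in $[-s,s]$.

The first three are Gaussian tail bounds. For $A\sigma(\bar u)$ and $A\bar D_2\bar V$, condition on everything except $A$; the entries are then centered Gaussians of variance $O(1)$. For $\bar u-u^0=V^\rho\bar h+V^{(0)}(\bar h-\sigma(z^0))$, condition on the first layer.

For (R4), the entries of $z^0$ are independent Gaussians of variance at least $1/m$. So are those of $\bar u$ given $\bar h$. Apply Chernoff's bound at dyadic values of $s$.

**Rare events.** Let $\Lambda=1+\|A\|_F+\|\bar V\|_2+\|\bar z\|+\|b_2\|$, so that $\mathbb E\Lambda^{300}=O((km)^{150})$. By Markov's inequality, with probability $1-o(1)$ the initialization and $\mathcal Z$ satisfy
$$\Pr_{\mu,\omega}[\text{one of (R1)–(R4) fails}]\le m^{-100},\qquad\mathbb E_{\mu,\omega}\Lambda^{300}\le m^{300}\qquad(\mu=\mathcal Z,\mathcal D).\tag{B.1}$$
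For $\|\theta\|\le2$, the functions $F,G$ and their first derivatives in $\theta$ are $O(\Lambda^3)$. By Cauchy–Schwarz,
$$\mathbb E\big[\Lambda^6\,\mathbb I_{\mathcal A}\big]=O(m^{-44})\quad\text{for every event $\mathcal A$ of probability }O(m^{-100}).\tag{B.2}$$

Fix $\theta\in\mathcal B$. Given (R1)–(R4), Hoeffding's inequality shows that w.h.p. over $\Sigma$,
$$\|V\Sigma\bar h\|\lesssim\|V\|_F\|\bar h\|_\infty\lesssim m^{-0.505},\qquad\|A\bar D_2\bar VD_1^0\Sigma Wx\|\lesssim\|Wx\|\lesssim m^{-0.495}.\tag{B.3}$$
Let $\mathcal E$ be the event that (R1)–(R4) and (B.3) hold. Its complement has probability $O(m^{-100})$.

**Sign changes.** Define
$$J=\{j:|z_j^0|\le m^{-0.8}+|\langle w_j,x\rangle|\},\qquad I=\{i:|\bar u_i|\le|u_i-\bar u_i|\}.$$
On $\mathcal E$, the vectors $z^0,\bar z,z$ have the same signs outside $J$, and $\bar u,u$ have the same signs outside $I$. Also,
$$u-\bar u=(\bar V+V\Sigma)(h-\bar h)+V\Sigma\bar h$$
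has norm $\lesssim m^{-0.495}$. Hence each of $Wx$ and $u-\bar u$ has $\lesssim m^{0.61}$ entries of size above $m^{-0.8}$. By (R4),
$$|I|,|J|\lesssim m^{0.7}.$$

**Claim B.1.** *Let $\Delta_1,\Delta_2$ be diagonal with entries in $[0,1]$. Suppose $\Delta_1=D_1^0$ outside $J$ and $\Delta_2=\bar D_2$ outside $I$. On $\mathcal E$, for every $\theta'=(W',V')\in\mathcal B$,*
$$A\Delta_2V\Sigma\bar h=o(1),\qquad A\Delta_2\bar V\Delta_1\Sigma Wx=o(1),\qquad A\Delta_2V'\Delta_1W'x=G(x;\theta')+o(1).$$

*Proof.* The first bound follows from (B.3) and $\|A\|_F\lesssim\sqrt m$.

By (R2), both $A(\Delta_2-\bar D_2)$ and $A\bar D_2\bar V(\Delta_1-D_1^0)$ have norm $\lesssim m^{0.35}$. So the second expression differs from the one in (B.3) by $\lesssim m^{0.35-0.495}$.

For the third, (R3) and (R4) show that $\bar D_2$, and hence $\Delta_2$, differs from $D_2^0$ in $\lesssim m^{0.99}$ places. By (5.1) and Hölder's inequality, the error is
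$$\lesssim m^{0.495}\|V'\|_F\|W'\|_F+\sqrt m\,\|V'\|_F\,|J|^{1/4}\|W'\|_{2,4}\lesssim m^{-0.005}+m^{-0.075}.\qquad∎$$

*Proof of Lemma 5.3.* Write $h-\bar h=\Delta_1(z-\bar z)$ and $\sigma(u)-\sigma(\bar u)=\Delta_2(u-\bar u)$, using the secant slopes of $\sigma$. Where an increment is zero, use the gate. On $\mathcal E$, these matrices satisfy the hypotheses of Claim B.1, as do $D_1$ and $D_2$. Since diagonal matrices commute and $\Sigma^2$ is the identity,
$$\begin{aligned}
F-A\sigma(\bar u)&=A\Delta_2\big(V\Sigma\bar h+\bar V\Delta_1\Sigma Wx+V\Delta_1Wx\big)=G+o(1),\\
\dot F&=AD_2\big(V\Sigma\bar h+\bar VD_1\Sigma Wx+V(\Delta_1+D_1)Wx\big)=2G+o(1).
\end{aligned}$$
Use $\|A\sigma(\bar u)\|\le\kappa$ on $\mathcal E$, and (B.2) off $\mathcal E$. ∎

### B.3 Optimization

**Smoothness.** For fixed $(x,y,\Sigma)$, averaging over $W^\rho,V^\rho$ convolves the loss with a Gaussian whose standard deviations are at least $1/m$. Differentiate the density and apply Cauchy–Schwarz. For $j\le3$ and $\|\theta\|\le2$, this gives
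$$\|\nabla^j\ell_\lambda(\theta)\|\le O(m^j)\,(\mathbb E\Lambda^6)^{1/2}=O(m^6).\tag{B.4}$$
The corresponding derivatives of $R_\lambda$ are $O(m^3)$.

For fixed $\theta$, almost surely no entry of $z$ or $u$ vanishes. (If $h=0$ then $u=b_2$, which we may assume has no zero entry.) We may thus differentiate once under the expectation. So stochastic gradients are unbiased, and $\langle\nabla\ell_\lambda(\theta),\theta\rangle=\mathbb E\langle g,\lambda\dot F\rangle$.

*Proof of Lemma 5.4.* We move from $\theta$ to $\theta+tU$ with $t=m^{-7}$, and mark the new values with $+$. Let $s$ be the diagonal of $S$, and put
$$V^+=\bar V+(V+tV^*S)\Sigma,\qquad\Gamma=\big(\alpha(\bar V+V\Sigma)D_1+V^*\operatorname{diag}(h)\big)\Sigma .$$
For real $p,q$,
$$|\sigma(p+q)-\sigma(p)-\mathbb I[p\ge0]\,q|\le|q|\,\mathbb I[|p|\le|q|].\tag{B.5}$$
Let $r^{(1)}$ and $r^{(2)}$ be the vectors of these remainders in the two layers. Then, exactly,
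$$\begin{aligned}
h^+&=h+t\alpha D_1\Sigma s+r^{(1)},\\
u^+&=u+t\Gamma s+t^2V^*D_1W^*x+V^+r^{(1)},\\
F^+&=F+tAD_2\Gamma s+t^2AD_2V^*D_1W^*x+AD_2V^+r^{(1)}+Ar^{(2)}.
\end{aligned}$$
We estimate the four increments in the last line.

**The linear term.** On $\mathcal E$ we have $\|h\|_\infty\lesssim m^{-1/2}$ and $\|h\|\ge\frac12$. The rows of $V^*$ have norm $\lesssim m^{-1.005}\|\mathbf H\|_F\lesssim m^{-0.505}$. Hence the rows of $\Gamma$ have norm $\lesssim m^{-0.995}$. Also,
$$\|AD_2\Gamma\|_F\lesssim\sqrt m\,(\alpha+\|V^*\|_F\|h\|_\infty)\lesssim m^{-0.005}.$$
Neither $\Gamma$ nor $D_2$ depends on $s$. By Hoeffding's inequality, w.h.p.
$$\|\Gamma s\|_\infty\lesssim m^{-0.995},\qquad AD_2\Gamma s=o(1).$$
Add these two bounds to the event $\mathcal E$.

**The quadratic term.** On $\mathcal E$, Claim B.1 gives $AD_2V^*D_1W^*x=G(x;\theta^*)+o(1)$.

**The first-layer remainder.** By (B.5), $|r_j^{(1)}|\le t\alpha\,\mathbb I[|z_j|\le t\alpha]$. On $\mathcal E$, this vanishes outside $J$. The noise $W^\rho$ gives
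$$\Pr\big[|z_j|\le t\alpha\mid x,\Sigma\big]\le t\alpha/\sigma_w\le t.\tag{B.6}$$
Write $AD_2V^+=A\bar D_2\bar V+A(D_2-\bar D_2)\bar V+AD_2(V^+-\bar V)$. On $\mathcal E$, its $j$-th column has norm
$$\lesssim1+|I|m^{-1/2}+\sqrt m(\|v_j\|+t)\lesssim c_j:=m^{0.2}+\sqrt m\|v_j\|.$$
The numbers $c_j$ and the set $J$ do not depend on $\omega$. When $|J|\lesssim m^{0.7}$, Cauchy–Schwarz gives $\sum_{j\in J}c_j\lesssim m^{0.9}$. Therefore
$$\mathbb E\big[\|AD_2V^+r^{(1)}\|\,\mathbb I_{\mathcal E}\big]\lesssim m^{0.9}\,t^2\alpha^2/\sigma_w\lesssim t^2m^{-0.1}.$$

**The second-layer remainder.** Let $\nu$ be the number of $j$ with $|z_j|\le t\alpha$. By (B.6), $\mathbb E(1+\nu)^2\le1+3m^3t\le2$. On $\mathcal E$, the formula for $u^+$ gives
$$\|u^+-u\|_\infty\le\beta:=c\,t\,m^{-0.995}(1+\nu)$$
for a deterministic $c\lesssim1$. Neither $\beta$ nor $h$ depends on $V^\rho$. Given everything else, $u_i$ is Gaussian with standard deviation $\sigma_v\|h\|$. So if $\|h\|\ge\frac12$, then $|u_i|\le\beta$ has conditional probability at most $2\beta/\sigma_v$. By (B.5),
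$$\mathbb E\big[\|Ar^{(2)}\|\,\mathbb I_{\mathcal E}\big]\lesssim m\,\mathbb E\beta^2/\sigma_v\lesssim t^2m^{-0.48}.$$

**Putting all together.** Use the Lipschitz continuity of $L$ for the two remainders, and its smoothness for the other two terms. The first-order term $t\lambda\langle g,AD_2\Gamma s\rangle$ has mean zero over $s$. Off $\mathcal E$, all other terms are $O(\Lambda^6)$ and contribute $O(m^{-44})=t^2\,o(1)$ by (B.2). Thus
$$\mathbb E_S\,\ell_\lambda(\theta+tU)-\ell_\lambda(\theta)\le t^2\big(\mathbb E\langle g,\lambda G(x;\theta^*)\rangle+o(1)\big).$$
Since $\mathbb E_SU=0$, (B.4) shows that the left side equals $\frac{t^2}2\mathbb E_S\nabla^2\ell_\lambda(\theta)[U,U]+O(m^6t^3)$. Divide by $t^2$ and apply Lemma 5.2. ∎

*Proof of Lemma 5.5.* By Lemma 5.3 and the homogeneity of the two regularizers,
$$\tfrac12\langle\nabla\mathcal L_\lambda(\theta),\theta\rangle\ge\mathbb E\langle g,\lambda F\rangle-\lambda\kappa+R_\lambda^v(\theta)+2R_\lambda^w(\theta)-o(1).$$
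The coefficient of $t^2$ in $\|w+tw'\|^4$ is at most $6\|w\|^2\|w'\|^2\le\|w\|^4+9\|w'\|^4$. Hence $\frac12\nabla^2R_\lambda(\theta)[U,U]\le R^w_\lambda(\theta)+9R_\lambda(\theta^*)$. By Lemmas 5.2 and 5.4,
$$\tfrac12\mathbb E_S\nabla^2\mathcal L_\lambda(\theta)[U,U]\le\mathbb E\langle g,F^*\rangle+R_\lambda^w(\theta)+\delta+o(1).$$
Subtract this from the first display. By convexity of $L$, we have $\mathbb E\langle g,\lambda F-F^*\rangle\ge\ell_\lambda(\theta)-\mathsf{OPT}_{\mathcal Z}$, which gives the claim. ∎

*Proof of Lemma 5.6.* In each round, apply Lemma A.1 to $f=\mathcal L_\lambda$ with $a=\mathsf{OPT}_{\mathcal Z}+\lambda\kappa+3\delta$, and with a large $P'=\mathsf{poly}(m,P)$ in place of $P$. Since $\mathsf{OPT}_{\mathcal Z}\le1+\sqrt kB$, we have $a+\delta\le K-1$.

Condition (a) follows from (5.1) and (B.4). Condition (b) follows from (3.2) and (B.1), because the stochastic gradient is unbiased, independent of $\xi$, and of norm $O(\Lambda^3+m^3)$. Condition (c) follows from Lemma 5.5, because $\|\theta\|,\|U\|\le1$ and $U$ lies in the range of $\Pi$.

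The first round starts at $\mathcal L_1(0)\le1+\kappa+o(1)\le K-1$, by Lemma 5.3. Convexity and $L(0,y)\le1$ give $\mathcal L_{(1-\eta)\lambda}\le\mathcal L_\lambda+\eta$. So a successful round $t$ leaves
$$\mathcal L_{\lambda_t}(\theta_t)\le a+1/P'+\eta\le\mathsf{OPT}_{\mathcal Z}+\lambda_{t-1}\kappa+4\delta\le K-1,$$
which is the starting condition for the next round. All rounds succeed with probability at least $1-T\eta^2\ge0.999$. Finally, $\lambda_{T-1}\kappa\le\delta$. ∎

### B.4 Generalization

*Proof of Lemma 5.7.* For $\varrho>0$, let
$$\operatorname{gap}(\varrho)=\sup_{R_\lambda(\theta)\le\varrho}(\mathbb E_{\mathcal D}-\mathbb E_{\mathcal Z})\big[L(\lambda G(x;\theta),y)-L(0,y)\big].$$
This is nonnegative, since $\theta=0$ is allowed. The constraint implies
$$\lambda\|V\|_F\|W\|_{2,4}\le(\varrho/\varepsilon_0)^{3/4}C_0m^{-3/4}.$$

Let $a_r^\top$ be the rows of $A$. For uniform signs $s_{n,r}$, put $Y_j=\sum_{n,r}s_{n,r}[D_1^0(x_n)]_{jj}\,D_2^0(x_n)a_rx_n^\top$. By Hölder's inequality,
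$$\sum_{n,r}s_{n,r}G_r(x_n;\theta)=\sum_jv_j^\top Y_jw_j\le\|V\|_F\|W\|_{2,4}\Big(\sum_j\|Y_j\|_F^4\Big)^{1/4}.$$
Burkholder's inequality gives $\mathbb E_s\|Y_j\|_F^4=O(N^2\|A\|_F^4)$, and $\mathbb E\|A\|_F\le\sqrt{km}$. By symmetrization and vector contraction,
$$\mathbb E\operatorname{gap}(\varrho)=O\big((\varrho/\varepsilon_0)^{3/4}C_0\sqrt{k/N}\big).$$

By Markov's inequality, the probability that $\operatorname{gap}(2^i\delta)>2^{i-1}\delta$ for some $i\ge1$ is at most
$$O\big(C_0\sqrt{k/N}/\varepsilon_0\big)\sum_{i\ge1}2^{-i/4}\le0.001 .$$
Suppose this does not happen. Given $\theta$, take the least $i\ge1$ with $R_\lambda(\theta)\le2^i\delta$. The gap at $\theta$ is then at most $2^{i-1}\delta\le R_\lambda(\theta)+\delta$.

Finally, $|L(F^*(x),y)-L(0,y)|\le\sqrt kB$. By Chebyshev's inequality, the means of this difference under $\mathcal D$ and $\mathcal Z$ are within $\delta$ of each other with probability $0.999$. Subtracting gives the lemma. ∎

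### B.5 Final Theorem

*Proof of Theorem 1.* With probability at least $0.994$, condition (B.1) and the conclusions of Lemmas 5.2, 5.6 and 5.7 all hold. Assume this, and write $\lambda=\lambda_T$ and $G=G(\cdot\,;\theta_T)$.

Each candidate $\omega_j$ is independent of the training and has the law of $\omega$. There are $\lesssim1$ candidates. Sum the first bound of Lemma 5.3 over them and apply Markov's inequality. With probability $1-o(1)$, every $j$ satisfies
$$\mathbb E_{\mathcal D}\|\lambda F(x;\theta_T,\omega_j)-\lambda G(x)\|\le\lambda\kappa+\delta\le2\delta .$$
Whichever candidate is selected, we obtain
$$\begin{aligned}
\mathbb E_{\mathcal D}L(F^{\rm out}(x),y)-\mathsf{OPT}
&\le\mathbb E_{\mathcal D}L(\lambda G,y)-\mathsf{OPT}+2\delta\\
&\le\mathbb E_{\mathcal Z}L(\lambda G,y)+R_\lambda(\theta_T)-\mathsf{OPT}_{\mathcal Z}+4\delta&&\text{(Lemma 5.7)}\\
&\le\mathcal L_\lambda(\theta_T)-\mathsf{OPT}_{\mathcal Z}+6\delta&&\text{(Lemma 5.3)}\\
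&\le11\delta\le\varepsilon_0&&\text{(Lemma 5.6)}.
\end{aligned}$$
The total failure probability is less than $1/100$. ∎

## References

[1] A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang, and Q. Zhang. One network fits all? Modular versus monolithic task formulations in neural networks. *ICLR*, 2021. arXiv:2103.15261.

[2] Z. Allen-Zhu, Y. Li, and Y. Liang. Learning and generalization in overparameterized neural networks, going beyond two layers. *NeurIPS*, 2019. arXiv:1811.04918, version 6.

[3] S. Arora, S. S. Du, W. Hu, Z. Li, and R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. *ICML*, 2019.

[4] Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020. arXiv:1910.01619.

[5] D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158, 1988.

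[6] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.

[7] A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

[8] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015. arXiv:1503.02101.

[9] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021. arXiv:1902.04811.

[10] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.
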